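# Optimal Redeployment Schedules for Bilevel Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel performative prediction, the upper-level (UL) model shifts the lower-level (LL) data, and the LL model shifts the UL data. There are therefore two kinds of deployment, and we ask in which order they should be made. For quadratic losses and arbitrary Wasserstein-sensitive distribution maps, we determine the exact minimax rate at which each periodic schedule reaches the stable point. The rate is the value of an explicit walk on the real line. A new filtered retraining method attains it, and no deterministic algorithm does better. We then prove that, for every budget of UL and LL deployments, the best schedule is the balanced (Sturmian) word. Inner loops saturate: an explicit finite number of LL deployments per UL deployment gives exactly the same rate as infinitely many. Simultaneous redeployment is always strictly suboptimal, and every nested loop can be suboptimal too. The upper bounds extend to finite samples and, locally, to smooth losses.

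## 1. Introduction

We study the bilevel performative prediction (PP) problem introduced by Lu (2023):

$$\min_x\ \mathbb E_{Z\sim\mathcal D_x(y^*(x))}f(x,y^*(x);Z)\quad\text{s.t.}\quad y^*(x)=\arg\min_y\ \mathbb E_{Z\sim\mathcal D_y(x)}\ell(x,y;Z).\tag{1}$$

The learner knows the losses $f,\ell$ but not the distribution maps. It observes $\mathcal D_y(x)$ only by deploying a UL model $x$, and $\mathcal D_x(y)$ only by deploying an LL model $y$. We denote these two actions by $\mathsf U$ and $\mathsf L$. The goal is a bilevel performatively stable (BPS) point.

**Motivation of This Work.** In meta-learning, $\mathsf U$ releases a new initialization and $\mathsf L$ releases new adapted models. These are separate operations with separate costs. The two methods of Lu (2023) handle them differently: bilevel gradient descent (Bi-GD) redeploys both models at once, while bilevel repeated risk minimization (Bi-RRM), as run in that paper's experiments, alternates. Many other orders are possible.

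*Given $m$ UL deployments and $n$ LL deployments, how should they be interleaved, and how close to the BPS point can one get?*

**Major Challenges in Scheduling.** What a deployment reveals depends on how well the other level is already known, so the contributions of individual steps do not simply multiply. Retraining on the latest data is not optimal, so comparing schedules under that rule would not answer the question. We need the best algorithm for each schedule, a matching lower bound, and a comparison of exponentially many schedules.

**Main Contributions of This Work.** The Bi-GD guarantee of Lu (2023) requires $C_y\varepsilon_y+C_x\varepsilon_x+C_{xy}\varepsilon_x\varepsilon_y<1/4$, where $\varepsilon_x,\varepsilon_y$ are the sensitivities. Call the three terms $a,b,c$. We work with quadratic losses in the whole range $a+b+c<1$, and show that these three numbers determine the answer.

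- **Exact rate of every schedule.** Repeating a word $\sigma$ in the letters $\mathsf U,\mathsf L$ gives the minimax error factor $e^{-\Gamma(\sigma)}$ per pass, where $\Gamma(\sigma)$ is the value of a one-dimensional walk (Theorems 1 and 2).
- **Optimal order.** For all $m,n$, spreading the two letters as evenly as possible is optimal (Theorem 3).
- **Loops and adaptivity.** We give the exact length at which an inner loop stops helping (Corollary 2). Choosing the order adaptively improves the exponent by a factor of at most $e/(e-1)$, and this factor tends to one near the threshold $a+b+c=1$ (Theorem 4).

## 2. Background and Related Work

**Performative Prediction.** Perdomo et al. (2020) introduced performative stability and proved that retraining contracts when the feedback strength $\rho$ is below one. Mendler-Dünner et al. (2020) compared frequent and infrequent deployment of a single model. Khorsandi et al. (2025) proved a lower bound of order $(\rho/2)^T$ for $T$ rounds of retraining on affine combinations of past distributions. Farina and Perdomo (2026) obtained nearly tight deployment bounds that are linear in the dimension, and Anagnostides et al. (2026) proved hardness for $\rho>1$. All of these works have one kind of deployment. The closest works to ours are Lu (2023) and its federated extension (Qian et al., 2026). They give sufficient conditions for particular algorithms, without lower bounds or a comparison of orders.

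**Optimal Algorithms and Loops.** Park and Ryu (2022) determined the exact complexity of a single contractive fixed-point problem. Ji et al. (2022) studied the benefit of inner loops in non-performative bilevel optimization. Our lower bound combines semidefinite duality, in the spirit of Drori and Teboulle (2014), with the resisting oracles of Nemirovski and Yudin (1983) and an interpolation theorem of Lance (1969). Our algorithm is a set-membership filter in the tradition of Schweppe (1968).

**Balanced Words.** Balanced sequences are optimal in queue admission (Hajek, 1985), for certain matrix products (Bousch & Mairesse, 2002), and in scalar Kalman filter scheduling (Dance & Silander, 2019). In those problems the dynamics are given, whereas here the value of a schedule is a minimax over algorithms. We borrow the lattice argument of Hajek (1985) and Aubry and Le Daeron (1983).

*Table 1. Error factors for quadratic losses. Here $\rho_{\mathsf U}=\frac{a+c}{1-b}$, $\rho_{\mathsf L}=\frac{b+c}{1-a}$ and $\rho_0=\frac12\big(a+b+\sqrt{(a+b)^2+4c}\big)$. One always has $\max\{\rho_{\mathsf U},\rho_{\mathsf L}\}<a+b+c<\rho_0$.*

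| Algorithm | Schedule | Factor per pass |
|---|---|---|
| Bi-GD (Lu, 2023) | simultaneous | at best $\rho_0$ (Theorem 4) |
| Bi-RRM (Lu, 2023, Section 7.1) | $\mathsf{UL}$ | $a+b+c$ (Remark 3) |
| Bi-FRM (this work) | $\mathsf{UL}$ | $\max\{\rho_{\mathsf U},\rho_{\mathsf L}\}$, optimal |
| Bi-FRM (this work) | any $\sigma$ | $e^{-\Gamma(\sigma)}$, optimal |

## 3. Stable Points and Schedules

**Definition 1.** A pair $z_{\rm S}=(x_{\rm S},y_{\rm S})$ is *BPS* if it solves the ordinary bilevel problem obtained from (1) by freezing the distributions at $\mathcal D_x(y_{\rm S})$ and $\mathcal D_y(x_{\rm S})$.

*Remark 1.* This is the rest point of Bi-GD and the characterization used in Appendix C.2 of Lu (2023). Definition 2 of that paper, read literally, lets the UL distribution move with the optimization variable. We do not study that variant.

### 3.1. Theoretical Assumptions

All constants below are positive, and all distributions have finite second moments.

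**Assumption 1.** The maps $\mathcal D_x$ and $\mathcal D_y$ are respectively $\varepsilon_x$- and $\varepsilon_y$-Lipschitz in the Wasserstein-1 distance.

**Assumption 2.** The losses are polynomials of degree at most two in $(x,y,Z)$, and

$$\nabla^2_{yy}\ell\succeq\gamma_yI,\quad\|\nabla^2_{xy}\ell\|\le C_{\ell xy},\quad\|\nabla^2_{yZ}\ell\|\le L_\ell^z,$$
$$\|\nabla^2_{xy}f\|\le\bar L_f^x,\quad\|\nabla^2_{yy}f\|\le L_f^y,\quad\|\nabla^2_{xZ}f\|,\|\nabla^2_{yZ}f\|\le L_f^z.$$

With the distributions frozen, the UL objective in (1) is $\gamma_x$-strongly convex.

Let $\kappa=C_{\ell xy}/\gamma_y$. For these losses, the three terms of Lu (2023, Eqs. (16) and (94)) are

$$a=\frac{L_\ell^z(\bar L_f^x+\kappa L_f^y)}{\gamma_x\gamma_y}\varepsilon_y,\qquad b=\frac{\kappa(1+\kappa)L_f^z}{\gamma_x}\varepsilon_x,\qquad c=\frac{(1+\kappa)L_f^zL_\ell^z}{\gamma_x\gamma_y}\varepsilon_x\varepsilon_y.$$

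**Assumption 3.** $a+b+c<1$.

Write $z=(z^{\mathsf U},z^{\mathsf L})=(x,y)$. The data matter only through the scaled means

$$g_{\mathsf U}(x)=\varepsilon_y^{-1}\,\mathbb E_{\mathcal D_y(x)}Z,\qquad g_{\mathsf L}(y)=\varepsilon_x^{-1}\,\mathbb E_{\mathcal D_x(y)}Z.$$

These maps are nonexpansive by Assumption 1, and they may be nonlinear and nonsmooth. Let $\mathcal R(w)$ be the solution of the frozen problem with scaled means $w=(w^{\mathsf U},w^{\mathsf L})$. Stability means that $z_{\rm S}=\mathcal R(w_{\rm S})$ for $w_{\rm S}=(g_{\mathsf U}(x_{\rm S}),g_{\mathsf L}(y_{\rm S}))$. In matrices, we identify the indices $\mathsf U,\mathsf L$ with $1,2$.

**Lemma 1.** *Under Assumptions 1–3, the BPS point exists and is unique. Moreover, $\mathcal R(w)=\mathcal R(0)+\mathbf Aw$, and the norms of the four blocks of $\mathbf A$ are bounded by the entries of*

$$A=\begin{pmatrix}a&b/\kappa\\ \kappa(a+c/b)&b\end{pmatrix}.\tag{2}$$

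*In every dimension, some admissible losses have $\mathcal R(w)=(A\otimes I)w$.*

Since $\det A=-c$, the smallest singular value $s_A$ of $A$ is positive.

### 3.2. Minimax Error

**Definition 2.** A *schedule* is a word $\sigma\in\{\mathsf U,\mathsf L\}^N$ containing both letters, and $\sigma^j$ is its $j$-fold repetition. An algorithm following $\sigma$ receives the losses, the constants above, and a guess $w_0$ with $\|w_0-w_{\rm S}\|\le1$. At step $k$, it deploys a model at level $\sigma_k$ and observes the induced distribution. The model may be any function of the past observations. Finally, it outputs $\hat z$.

The *minimax error* $\mathcal E(\sigma)$ is the infimum over deterministic algorithms of the supremum of $\|\hat z-z_{\rm S}\|$ over admissible instances of all dimensions.

## 4. The Exact Rate of a Schedule

### 4.1. Closed Walks

Let $K=\sqrt{(1-a-b-c)(1-a+b+c)(1+a-b+c)(1+a+b-c)}$. Define $\alpha,\beta,h>0$ by

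$$\tanh\alpha=\frac K{1+a^2-b^2-c^2},\quad\tanh\beta=\frac K{1+b^2-a^2-c^2},\quad\tanh h=\frac K{1+c^2-a^2-b^2},\tag{3}$$

and put

$$W(\theta)=\log\frac{\cosh(\theta+h/2)}{\cosh(\theta-h/2)}.$$

A *closed walk* for $\sigma$ is a real sequence $\theta_0,\dots,\theta_N=\theta_0$ such that

$$0\le\theta_k-\theta_{k-1}\le\alpha\ \text{ if }\sigma_k=\mathsf U,\qquad0\le\theta_{k-1}-\theta_k\le\beta\ \text{ if }\sigma_k=\mathsf L.$$

Its *gain* is $\frac14\sum_k|W(\theta_k)-W(\theta_{k-1})|$. Let $\Gamma(\sigma)>0$ be the largest gain. It is attained, because walks have bounded diameter and $W'$ vanishes at infinity.

### 4.2. Bilevel Filtered Risk Minimization (Bi-FRM)

Fix an optimal closed walk, and extend it and $\sigma$ periodically. Set $D_0=\operatorname{diag}(A_{21}e^{W(\theta_0)},A_{12})$. Obtain $D_k$ from $D_{k-1}$ by multiplying the diagonal entry $\sigma_k$ by $e^{|W(\theta_k)-W(\theta_{k-1})|}$. Let $\mathbf D_k$ scale the two blocks of a vector by the entries of $D_k$, and let $\mathbf M_k=\mathbf D_k-\mathbf A^T\mathbf D_k\mathbf A$.

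At step $k$, with $i=\sigma_k$, Bi-FRM does the following.

1. Retrain to get $z_{k-1}=\mathcal R(w_{k-1})$, and deploy $z^i_{k-1}$.
2. Let $\delta_k$ have block $i$ equal to $g_i(z_{k-1}^i)-w_{k-1}^i$ and the other block zero.
3. Update
$$w_k=w_{k-1}+\mathbf M_k^{-1}(\mathbf D_k-\mathbf D_{k-1})\delta_k.\tag{4}$$

Unlike plain retraining, (4) uses an observation at one level to revise the estimated means at both levels.

### 4.3. Convergence and Optimality of Bi-FRM

Assumptions 1–3 are in force unless stated otherwise. The proofs are in the appendix.

**Theorem 1.** *After $j$ passes through $\sigma$, Bi-FRM satisfies*

$$\|z_{jN}-z_{\rm S}\|\le C(\theta_0)\,e^{-j\Gamma(\sigma)}\|w_0-w_{\rm S}\|,$$

*where $C(\cdot)$ is a continuous function that depends only on $A$.*

**Theorem 2.** *For every schedule and every $j\ge1$, we have $\mathcal E(\sigma^j)\ge s_A\,e^{-j\Gamma(\sigma)}$. Consequently,*

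$$\lim_{j\to\infty}\mathcal E(\sigma^j)^{1/j}=e^{-\Gamma(\sigma)}.$$

*Remark 2.* The hard instances have Gaussian data with affine means, in dimension $3jN+4$. Thus arbitrary Lipschitz shifts have the same minimax rate as affine ones.

The same rate per deployment is achievable from samples, together with the $\mathcal O(1/T)$ statistical rate of the stochastic method in Lu (2023).

**Corollary 1.** *Suppose the data have uniformly bounded variance. Run $j$ passes, and in pass $r$ estimate each mean from $\lceil e^{(r+j)\Gamma(\sigma)}\rceil$ fresh samples. If $T$ is the total number of samples, then*

$$\mathbb E\|z_{jN}-z_{\rm S}\|^2=\mathcal O(e^{-2j\Gamma(\sigma)})=\mathcal O(1/T).$$

Quadratic losses are not needed for the local rate.

**Proposition 1.** *Consider arbitrary losses whose frozen solution $\mathcal R(w)$ depends on the data through a finite vector $w=(w^{\mathsf U},w^{\mathsf L})$ of expected statistics, with $g_{\mathsf U},g_{\mathsf L}$ nonexpansive. Suppose that $\mathcal R$ is $C^1$ near a stable $w_{\rm S}$, and that its Jacobian there obeys the block bounds (2) with $a+b+c<1$. Run (4) with $\mathbf A$ replaced by the Jacobian at $w_{k-1}$. If $w_0$ is close enough to $w_{\rm S}$, then*

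$$\limsup_{j\to\infty}\|z_{jN}-z_{\rm S}\|^{1/j}\le e^{-\Gamma(\sigma)}.$$

## 5. Optimal Schedules

For $m,n\ge1$, the *balanced schedule* $\sigma_{m,n}$ has $m$ letters $\mathsf U$ and $n$ letters $\mathsf L$, and its $j$th $\mathsf L$ is preceded by exactly $\lceil jm/n\rceil$ letters $\mathsf U$. For example, $\sigma_{3,2}=\mathsf{UULUL}$ and $\sigma_{5,3}=\mathsf{UULUULUL}$.

**Theorem 3.** *Every schedule $\sigma$ with $m$ UL and $n$ LL deployments satisfies $\Gamma(\sigma)\le\Gamma(\sigma_{m,n})$. Moreover, there is a constant $C_A$, depending only on $A$, such that for all $m,n$,*

$$s_A\,e^{-\Gamma(\sigma_{m,n})}\ \le\ \min_\sigma\mathcal E(\sigma)\ \le\ \mathcal E(\sigma_{m,n})\ \le\ C_A\,e^{-\Gamma(\sigma_{m,n})}.$$

The optimal order therefore depends only on the budget, and not on the losses or the sensitivities. For loops, the rate has a closed form.

**Corollary 2.** *We have $\Gamma(\mathsf U^m\mathsf L^n)=W(\tfrac12\min\{m\alpha,n\beta\})$, and*

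$$e^{-W(\alpha/2)}=\rho_{\mathsf U}=\frac{a+c}{1-b},\qquad e^{-W(\beta/2)}=\rho_{\mathsf L}=\frac{b+c}{1-a}.\tag{5}$$

*In particular, alternation has the minimax factor $\max\{\rho_{\mathsf U},\rho_{\mathsf L}\}$. The factor of the nested loop $\mathsf U\mathsf L^n$ decreases strictly until $n=\lceil\alpha/\beta\rceil$, and equals $\rho_{\mathsf U}$ from then on.*

*Remark 3.* Alternating Bi-RRM retrains on $\mathcal D_y(x_r)$ and $\mathcal D_x(y^*(x_r))$. By Appendix A.1, $y^*$ is $(\kappa+\kappa c/b)$-Lipschitz. The factor of Bi-RRM is therefore at most $a+(b/\kappa)(\kappa+\kappa c/b)=a+b+c$. Equality holds for the losses of Lemma 1 with $g_{\mathsf U}=g_{\mathsf L}=\mathrm{id}$, so Bi-RRM is suboptimal even on its own schedule.

## 6. Relation to Simultaneous and Adaptive Deployment

Let $\bar\Gamma(m,n)=\min\{m\log(1/\rho_{\mathsf U}),\,n\log(1/\rho_{\mathsf L})\}$.

**Theorem 4.**

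1. *A deterministic algorithm that deploys both levels simultaneously for $T$ rounds has error at least $s_A\rho_0^T$ on some instance.*
2. *Suppose a deterministic algorithm makes $T$ deployments and chooses each level adaptively. On some instance its error is at least $s_Ae^{-\bar\Gamma(m,n)}/\sqrt2$, where $m,n$ count its UL and LL deployments on that instance.*
3. *For all $m,n\ge1$,*
$$\Gamma(\sigma_{m,n})\ge\max\Big\{1-\frac1e,\ \operatorname{sech}^2\frac{\alpha+\beta}2\Big\}\,\bar\Gamma(m,n).$$

*Remark 4.* Let $(a,b,c)$ approach a positive triple with sum one. Then $\alpha,\beta\to0$, so balanced schedules become optimal even among adaptive ones. To leading order, each factor $e$ of accuracy then takes

$$\frac{a+c}{1-a-b-c}\ \text{ UL deployments and }\ \frac{b+c}{1-a-b-c}\ \text{ LL deployments}.$$

Simultaneous deployment needs at least twice this total. The optimal ratio $(a+c):(b+c)$ can be any positive number, while a nested loop realizes only integers and their reciprocals.

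## 7. Numerical Example

Take $(a,b,c)=(0.5,0.3,0.1)$. Then $\alpha\approx0.409$, $\beta\approx0.600$, $h\approx0.803$, $\rho_{\mathsf U}=6/7$ and $\rho_{\mathsf L}=4/5$.

In a walk for $\mathsf{UULUL}$, the single $\mathsf U$ rises by at most $\alpha$, and the two rises total at most $2\beta$. Since $W'$ is even and decreasing on $[0,\infty)$, the gain is at most $W(\alpha/2)+W(\beta-\alpha/2)\approx0.443$. Centering both rises at zero attains this value.

*Table 2. Worst-case deployments per decimal digit of accuracy, evaluated from the formulas above.*

| Method and schedule | Deployments |
|---|---|
| Any method, simultaneous | $\ge48.7$ |
| Bi-RRM, $\mathsf{UL}$ | $43.7$ |
| Bi-FRM, $\mathsf{UUL}$ | $31.0$ |
| Bi-FRM, $\mathsf{UL}$ (the best nested loop) | $29.9$ |
| Bi-FRM, $\mathsf{UUULL}$ | $27.7$ |
| Bi-FRM, $\mathsf{UULUL}$ | $26.0$ |
| Any method, adaptive order | $\ge25.2$ |

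## 8. Concluding Remarks

For quadratic bilevel PP, we determined the exact minimax rate of every redeployment schedule and showed that balanced schedules are optimal for every budget. Three limitations remain. The lower bounds concern deterministic algorithms in high dimension. For nonquadratic losses, the guarantee is local and requires finitely many statistics. For adaptively chosen orders, we determine the exponent only up to the factor in Theorem 4.

## A. Preliminaries

### A.1. Proof of Lemma 1

The frozen LL solution is $y=Jx+u+\text{const}$. Here $\|J\|\le\kappa$, and $u$ is linear in $w^{\mathsf U}$ with operator norm at most $L_\ell^z\varepsilon_y/\gamma_y=\kappa c/b$.

The hypergradient $\nabla_xf+J^T\nabla_yf$ is affine in $(x,u,w^{\mathsf L})$. The coefficient of $x$ is at least $\gamma_xI$. The other two coefficients have norms at most $\bar L_f^x+\kappa L_f^y$ and $(1+\kappa)L_f^z\varepsilon_x$. Solving for $x$ gives the first row of (2), and the formula for $y$ gives the second.

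Direct substitution gives $\mathcal R(w)=(A\otimes I)w$ for the losses

$$\begin{aligned}\ell&=\tfrac{\gamma_y}2\|y\|^2-\langle y,\,C_{\ell xy}x+L_\ell^zZ\rangle,\\ f&=\tfrac12(\gamma_x+2\kappa\bar L_f^x+\kappa^2L_f^y)\|x\|^2-\bar L_f^x\langle x,y\rangle-\tfrac12L_f^y\|y\|^2-L_f^z\langle x+y,Z\rangle.\end{aligned}\tag{6}$$

The characteristic polynomial of $A$ is $t^2-(a+b)t-c$, so its Perron root is $\rho_0<1$. Let $v>0$ be a Perron vector. The map $w\mapsto(g_i(\mathcal R(w)^i))_i$ is a $\rho_0$-contraction in the norm $\max_i\|w^i\|/v_i$. This proves existence and uniqueness. □

### A.2. Diagonal Weights

We have $K^2=(1+c^2-a^2-b^2)^2-4(c+ab)^2$, and the same identity holds after permuting $a,b,c$. Hence (3) is well defined. With $\tau=c+ab=A_{12}A_{21}$, we get

$$2\tau\cosh h=1+c^2-a^2-b^2,\qquad2\tau\sinh h=K.\tag{7}$$

The function $W$ is an odd increasing bijection from $\mathbb R$ to $(-h,h)$. Its derivative

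$$W'(\theta)=\frac{\sinh h}{\cosh(\theta+h/2)\cosh(\theta-h/2)}=\frac{2\sinh h}{\cosh h+\cosh2\theta}\tag{8}$$

is even, log-concave, and strictly decreasing in $|\theta|$.

**Lemma 2.** *For $D=\operatorname{diag}(\lambda,\mu)\succ0$, put $t(D)=\lambda A_{12}/(\mu A_{21})$.*

*(i) We have $D\succ A^TDA$ if and only if $t(D)=e^{W(\theta)}$ for some real $\theta$, which we denote by $\theta(D)$.*

*(ii) Let $D\preceq D'$ both satisfy (i) and differ at most in the first entry. Then $\theta(D')\ge\theta(D)$, and*

$$D\succeq A^TD'A\iff\theta(D')-\theta(D)\le\alpha.$$

*The equivalence also holds with both inequalities strict. For the second entry, the same statements hold with $-\theta$ and $\beta$ in place of $\theta$ and $\alpha$.*

*Proof.* Let $D'=\operatorname{diag}(\lambda',\mu)$, $t=t(D)$ and $t'=t(D')$. Expanding the determinant gives

$$\det(D-A^TD'A)=\frac{\mu^2A_{21}}{A_{12}}F(t,t'),\qquad F(t,t')=(1-b^2)t+(c^2-a^2)t'-\tau(tt'+1).$$

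By (7), $F(t,t)=\tau(t-e^{-h})(e^h-t)$. The matrix $D-A^TDA$ has a positive eigenvalue, because $v^T(D-A^TDA)v=(1-\rho_0^2)v^TDv>0$. This proves (i).

For (ii), the matrix $D-A^TD'A$ is a positive definite matrix minus a matrix of rank at most one. It has a positive eigenvalue, so its definiteness is decided by the sign of $F$. Write $\theta=\theta(D)$, $\theta'=\theta(D')$ and $d=\theta'-\theta$, and apply the product formula for $\cosh$. The terms in $\cosh(\theta+\theta')$ cancel by (7), leaving

$$\begin{aligned}2\cosh(\theta-\tfrac h2)\cosh(\theta'-\tfrac h2)\,F(t,t')&=(1-b^2)\cosh(d-h)+(c^2-a^2)\cosh(d+h)-2\tau\cosh d\\&=\sinh h\,\big[K\cosh d-(1+a^2-b^2-c^2)\sinh d\big].\end{aligned}\tag{9}$$

This has the sign of $\alpha-d$. Exchanging the two coordinates swaps $a$ with $b$ and replaces $t$ by $1/t$, which gives the last statement. □

## B. Convergence of Bi-FRM (Proof of Theorem 1)

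Write $\Gamma=\Gamma(\sigma)$ and $\|e\|_B^2=e^TBe$. By construction $\theta(D_k)=\theta_k$. In a closed walk the total rise of $W$ equals its total fall, so $D_{k+N}=e^{2\Gamma}D_k$.

Lemma 2 gives $D_k\succ A^TD_kA$ and $D_{k-1}\succeq A^TD_kA$. If $|e|\in\mathbb R^2$ lists the norms of the two blocks of $e$, then $|\mathbf Ae|\le A|e|$ entrywise. Hence, with $\Delta_k=\mathbf D_k-\mathbf D_{k-1}$,

$$\mathbf M_k\succeq\lambda_{\min}(D_k-A^TD_kA)\,I\succ0,\qquad\mathbf M_k\succeq\Delta_k\succeq0.$$

The second relation implies $\Delta_k\mathbf M_k^{-1}\Delta_k\preceq\Delta_k$.

Let $e_k=w_{\rm S}-w_k$. Nonexpansiveness of $g_{\sigma_k}$ gives

$$\|e_{k-1}-\delta_k\|^2_{\Delta_k}\le\|\mathbf Ae_{k-1}\|_{\Delta_k}^2.\tag{10}$$

Using (4) and $\mathbf M_k=\mathbf M_{k-1}+\Delta_k-\mathbf A^T\Delta_k\mathbf A$, we obtain

$$\begin{aligned}\|e_k\|^2_{\mathbf M_k}&\le\|e_{k-1}\|^2_{\mathbf M_k}-2\langle e_{k-1},\Delta_k\delta_k\rangle+\|\delta_k\|^2_{\Delta_k}\\&=\|e_{k-1}\|^2_{\mathbf M_{k-1}}+\|e_{k-1}-\delta_k\|^2_{\Delta_k}-\|\mathbf Ae_{k-1}\|^2_{\Delta_k}\ \le\ \|e_{k-1}\|^2_{\mathbf M_{k-1}}.\end{aligned}\tag{11}$$

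Since $\mathbf M_{jN}=e^{2j\Gamma}\mathbf M_0$ and $z_{\rm S}-z_k=\mathbf Ae_k$, the theorem follows with

$$C(\theta_0)=\|A\|\sqrt{\|D_0\|/\lambda_{\min}(D_0-A^TD_0A)}.\qquad\square$$

**Proof of Corollary 1.** A conditionally centered error $\eta_k$ in $\delta_k$ adds at most $\mathbb E\|\eta_k\|_{\Delta_k}^2$ to the expectation of the right side of (11). In pass $r$ this is $\mathcal O(e^{2r\Gamma}e^{-(r+j)\Gamma})$. These terms sum to $\mathcal O(1)$, so $\mathbb E\|e_{jN}\|^2=\mathcal O(e^{-2j\Gamma})$. The sample sizes sum to $T=\mathcal O(e^{2j\Gamma})$. □

**Proof of Proposition 1.** Define $\mathbf A$ and $\mathbf M_k$ from the Jacobian at $w_{\rm S}$. Then $z_{\rm S}-z_{k-1}=\mathbf Ae_{k-1}+o(\|e_{k-1}\|)$. So $\delta_k$ is $\mathcal O(\|e_{k-1}\|)$ and lies within $o(\|e_{k-1}\|)$ of a vector satisfying (10).

The matrices $\mathbf M_k^{-1}\Delta_k$ are periodic in $k$, and those used by the algorithm differ from them by $o(1)$. Thus (11) holds up to a factor $1+o(1)$, and one pass multiplies $\|e\|_{\mathbf M_0}$ by at most $e^{-\Gamma}+o(1)$ as $e\to0$. This gives local convergence and the stated rate. □

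## C. The Lower Bound (Proof of Theorem 2)

We first turn the optimality of a walk into a sequence of Gram matrices. We then realize these matrices as the part of the stable point that the algorithm has not yet seen.

**Lemma 3.** *Let $\Lambda=e^{2\Gamma(\sigma)}$. There are $2\times2$ matrices $\Sigma_0\succeq\dots\succeq\Sigma_N=\Sigma_0/\Lambda\succeq0$ with $\operatorname{tr}\Sigma_0=1$ and*

$$(\Sigma_k)_{ii}\le(A\Sigma_{k-1}A^T)_{ii}\qquad\text{for }i=\sigma_k,\ 1\le k\le N.\tag{12}$$

*Proof.* Consider the compact convex set of tuples $S=(S_1,\dots,S_N)$ with $S_k\succeq0$ and $\sum_k\operatorname{tr}S_k=1$. Put

$$\Sigma_k=\sum_{l>k}S_l+\frac1{\Lambda-1}\sum_lS_l,$$

so that $\Sigma_0=\Lambda\Sigma_N$. Let $v_k(S)$ be the left side of (12) minus the right side. If some $S$ has all $v_k(S)\le0$, rescaling finishes the proof.

Otherwise, separation from the nonpositive orthant gives $\omega_k\ge0$ with $\sum_k\omega_kv_k(S)>0$ for every $S$. Let $E_k$ be the diagonal matrix with $\omega_k$ in position $\sigma_k$ and zero in the other position. Set

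$$D_0=\frac1{\Lambda-1}\sum_kE_k,\qquad D_k=D_{k-1}+E_k.$$

Then $D_N=\Lambda D_0$, so $\langle D_N,\Sigma_N\rangle=\langle D_0,\Sigma_0\rangle$, and likewise with $A\Sigma A^T$ in place of $\Sigma$. Summation by parts therefore has no boundary terms, and it gives

$$\sum_k\omega_kv_k(S)=\sum_k\langle D_{k-1}-A^TD_kA,\ S_k\rangle.$$

Positivity for every $S$ means that $D_k\succeq D_{k-1}\succ A^TD_kA$ for all $k$. By Lemma 2, the numbers $\theta(D_k)$ form a closed walk in which every step is strictly shorter than its limit. Its gain is $\frac12\log\Lambda=\Gamma(\sigma)>0$.

Now raise all the highest points of this walk by a small common amount. The result is still a closed walk for $\sigma$, and its gain is larger. This is a contradiction. □

The next lemma is a finite-dimensional form of the interpolation theorem of Lance (1969). We include a proof.

**Lemma 4.** *Let $x=(x_l)$ and $p=(p_l)$ lie in an orthogonal sum of Euclidean blocks indexed by $1,\dots,T+1$. Suppose that for every $k$ in a nonempty set $\mathcal K\subseteq\{1,\dots,T\}$,*

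$$\sum_{l>k}\|p_l\|^2\le\sum_{l\ge k}\|x_l\|^2.$$

*Then there is a nonexpansive affine map $g$ with $g(x)=p$ that, for each $k\in\mathcal K$, sends vectors supported on blocks $<k$ to vectors supported on blocks $\le k$.*

*Proof.* Define the intervals $I_l=[\sum_{r>l}\|x_r\|^2,\sum_{r\ge l}\|x_r\|^2)$, and define $J_l$ in the same way from $p$. Let $k_1=\min\mathcal K$. Omitting terms with zero vectors, set

$$g(u)=\sum_{i\le k_1}p_i+Gu,\qquad G=\sum_{i>k_1}\sum_l|J_i\cap I_l|\,\frac{p_ix_l^T}{\|p_i\|^2\|x_l\|^2}.$$

For $i>k_1$ the intervals $I_l$ cover $J_i$, so $g(x)=p$. If $l<k<i$ with $k\in\mathcal K$, then $J_i\cap I_l=\emptyset$, which gives the support property.

Finally, $\langle u',Gu\rangle=\int\phi\psi$, where

$$\phi=\sum_{i>k_1}\mathbf 1_{J_i}\frac{\langle u',p_i\rangle}{\|p_i\|^2},\qquad\psi=\sum_l\mathbf 1_{I_l}\frac{\langle u,x_l\rangle}{\|x_l\|^2}.$$

Since $\|\phi\|_{L^2}\le\|u'\|$ and $\|\psi\|_{L^2}\le\|u\|$, we have $\|G\|\le1$. □

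**The instance.** Let $T=jN$, and extend the matrices of Lemma 3 by $\Sigma_{k+N}=\Sigma_k/\Lambda$. Put $S_k=\Sigma_{k-1}-\Sigma_k$ for $k\le T$, and $S_{T+1}=\Sigma_T$. Take $T+1$ orthogonal planes, and in the $k$th choose vectors $p_k,q_k$ with Gram matrix $S_k$. Let $w=(p,q)$ and $(x,y)=(A\otimes I)w$, so that $\|w\|=1$.

By (12), Lemma 4 applies to $(x,p)$ with the times of the letters $\mathsf U$, and to $(y,q)$ with the times of the letters $\mathsf L$. Call the resulting maps $\tilde g_{\mathsf U}$ and $\tilde g_{\mathsf L}$. For an isometry $V:\mathbb R^{2T+2}\to\mathbb R^{3T+4}$, use the losses (6), the guess $w_0=0$, and

$$\mathcal D_y(u)=\mathcal N\big(\varepsilon_yV\tilde g_{\mathsf U}(V^Tu),I\big),\qquad\mathcal D_x(u)=\mathcal N\big(\varepsilon_xV\tilde g_{\mathsf L}(V^Tu),I\big).$$

This instance is admissible, and its BPS point is $(Vx,Vy)$.

**Choice of $V$.** Fix a deterministic algorithm. When it deploys $u_k$, choose the $k$th pair of columns of $V$ orthogonal to the earlier columns and to $u_1,\dots,u_k$. Then $V^Tu_k$ is supported on blocks $<k$. By Lemma 4, the answer depends only on the columns already chosen.

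After the algorithm stops, choose the last pair orthogonal to the earlier columns, to all deployed models, and to $\hat x,\hat y$. The dimension $3T+4$ permits this. Projecting the error onto the last pair gives

$$\|\hat z-z_{\rm S}\|^2\ge\operatorname{tr}(A\Sigma_TA^T)\ge s_A^2\Lambda^{-j}.\qquad\square$$

## D. Balanced Schedules (Proof of Theorem 3)

The value $\Gamma$ is invariant under cyclic shifts, so we regard words as periodic. Suppose the $j$th $\mathsf L$-step goes from $P_j$ down to $Q_j$ and is preceded by $\nu_j$ letters $\mathsf U$.

A *configuration* consists of $n$-periodic real sequences $P,Q$ and a nondecreasing integer sequence $\nu$ with $\nu_{j+n}=\nu_j+m$, subject to

$$0\le P_j-Q_j\le\beta,\qquad P_{j+1}-Q_j\le\alpha(\nu_{j+1}-\nu_j).\tag{13}$$

Its *value* is $\sum_{j=1}^n[W(P_j)-W(Q_j)]$. Closed walks correspond to the configurations that also satisfy $P_{j+1}\ge Q_j$, and then the value is twice the gain.

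A maximizer exists. Indeed, there are finitely many $\nu$ up to an additive integer, (13) bounds the diameter of a configuration, and $W'$ vanishes at infinity. The maximum is positive.

**Step 1: every maximizer is a closed walk.** Suppose $Q_j>P_{j+1}$, which forces $n\ge2$.

- If $Q_j>0$ and $P_j>Q_j$, lower both by a small common amount. The value increases because $W'(Q_j)>W'(P_j)$. If $Q_j>0$ and $P_j=Q_j$, lower only $Q_j$.
- If $Q_j\le0$, then $P_{j+1}<0$. Raise $P_{j+1}$ and $Q_{j+1}$ together, or only $P_{j+1}$ if they are equal.

Each change preserves (13) and increases the value, a contradiction.

**Step 2: some maximizer is centered.** Call a configuration *centered* if $P_j\ge-\alpha/2$ and $Q_j\le\alpha/2$ for all $j$.

Take a maximizing walk. We may assume that all its steps have positive length. Otherwise, delete a step of length zero and split a positive step with the same letter in two.

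An $\mathsf L$-step contributes the integral of $W'$ over the interval that it crosses. For a fixed length, this integral decreases strictly in the absolute value of the midpoint $r$. If the step follows a $\mathsf U$-step of length $u$, swapping the two steps lowers its interval by $u$ and changes no other $\mathsf L$-step. Maximality gives $|r|\le|r-u|$, so $r\le\alpha/2$. In the same way, an $\mathsf L$-step followed by a $\mathsf U$-step has $r\ge-\alpha/2$.

Midpoints decrease along a run of $\mathsf L$-steps. They therefore all lie in $[-\alpha/2,\alpha/2]$, and the walk is centered.

**Step 3: centered maximizers form a lattice.** Use the coordinates $\xi_j=\alpha\nu_j-P_j$ and $\zeta_j=\alpha\nu_j-Q_j$. Then (13) becomes

$$\xi_j\le\zeta_j\le\xi_j+\beta,\qquad\zeta_j\le\xi_{j+1}.$$

Hence the entrywise minimum and maximum of two configurations $(\nu,\xi,\zeta)$ and $(\nu',\xi',\zeta')$ are configurations.

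Suppose that both inputs are centered maximizers. The two new values of $P_j$ are a permutation of the old ones unless, after possibly exchanging the inputs, $\nu_j>\nu_j'$ and $\xi_j<\xi_j'$. In that case

$$P_j-P_j'=\alpha(\nu_j-\nu'_j)+\xi_j'-\xi_j>\alpha,$$

so the mean $r$ of $P_j,P_j'$ exceeds $P_j'+\alpha/2\ge0$. The new values $\alpha\nu_j-\xi_j'$ and $\alpha\nu_j'-\xi_j$ have the same mean and lie between the old ones. For $r\ge0$, the function $d\mapsto W(r+d)+W(r-d)$ is nonincreasing on $d\ge0$. So the sum $W(P_j)+W(P_j')$ does not decrease.

In the corresponding case for $Q_j$, the mean is negative, and the same argument shows that $W(Q_j)+W(Q_j')$ does not increase. The values of the two new configurations therefore add up to at least twice the maximum. Both are maximizers, and both are centered.

**Step 4: balancing.** Take a centered maximizer. For each integer $i$, the shift

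$$(\nu_{j+i}-\lfloor im/n\rfloor,\ P_{j+i},\ Q_{j+i})_j$$

is also a centered maximizer, and it depends only on $i$ modulo $n$. By Step 3, the minimum of these $n$ shifts is a centered maximizer. Let $\tilde\nu$ be its integer sequence.

Choose $l$ minimizing $\nu_l-lm/n$, and call this minimum $r_0$. For every $i$,

$$\nu_{j+i}-\lfloor im/n\rfloor\ge r_0+jm/n,$$

and for $i=l-j$ the left side is less than $r_0+jm/n+1$. Hence

$$\tilde\nu_j=\lceil r_0+jm/n\rceil=\nu_l+\lceil(j-l)m/n\rceil.$$

This describes a cyclic shift of $\sigma_{m,n}$. By Step 1, $\sigma_{m,n}$ maximizes $\Gamma$.

The optimal walk just constructed is centered, so it stays in $|\theta|\le\alpha/2+\beta$. Let $C_A$ be the maximum of $C(\theta)$ on this interval. Theorems 1 and 2 with $j=1$ give the displayed bounds. □

**Proof of Corollary 2.** A walk for $\mathsf U^m\mathsf L^n$ crosses one interval upward and then downward. Its length is at most $\min\{m\alpha,n\beta\}$. The gain is largest when the interval has this length and is centered at zero.

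To prove (5), let $t=(1-b)/(a+c)>1$. Substitution gives $F(1/t,t)=0$ and

$$F(t,t)=\frac{(t-1/t)(1-b)(a+bc)}{a+c}>0.$$

So $t=e^{W(\theta)}$ for some $\theta>0$, and (9) forces $2\theta=\alpha$. The formula for $\rho_{\mathsf L}$ follows by symmetry. □

## E. Other Deployment Rules (Proof of Theorem 4)

**Parts 1 and 2.** For $\rho\in(0,1)$, let $\xi_\rho\in\mathbb R^{T+1}$ satisfy $\sum_{l>k}\xi_{\rho,l}^2=\rho^{2k}$ for $0\le k\le T$. For any $t>0$, Lemma 4 with $\mathcal K=\{1,\dots,T\}$ gives a nonexpansive map that sends $t\rho\xi_\rho$ to $t\xi_\rho$ and reaches at most one new coordinate per query. Call it a *chain map*.

For part 1, let $v$ be the positive unit Perron vector of $A$. Take $w=v\otimes\xi_{\rho_0}$, and use chain maps at both levels. Embed the instance in a sufficiently large dimension as in Appendix C, choosing one column per round. The part of $w$ along the last column has norm $\rho_0^T$, which gives the bound.

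For part 2, note that $(\rho_{\mathsf U}-a)(1-b)=A_{12}A_{21}$. So there is a positive unit vector $v'$ with $Av'=\operatorname{diag}(\rho_{\mathsf U},1)v'$. The vector $v'\otimes\xi_{\rho_{\mathsf U}}/\sqrt2$ is stable when $g_{\mathsf U}$ is a chain map and $g_{\mathsf L}$ is the identity. In this instance only UL deployments reach new coordinates.

Construct the symmetric instance with $\rho_{\mathsf L}$, and take the direct sum. At each deployment, choose the next column of the corresponding summand orthogonal to all earlier columns and all models deployed so far. At the end, choose the remaining columns orthogonal to these vectors and to the output. The error is then at least

$$s_A\sqrt{(\rho_{\mathsf U}^{2m}+\rho_{\mathsf L}^{2n})/2}\ \ge\ s_Ae^{-\bar\Gamma(m,n)}/\sqrt2.$$

**Part 3.** By Theorem 3, it suffices to exhibit closed walks with $m$ steps up and $n$ steps down. By (5), $\bar\Gamma=\min\{mW(\alpha/2),nW(\beta/2)\}$.

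For the second constant, choose $\alpha',\beta'$ with $m\alpha'=n\beta'=\min\{m\alpha,n\beta\}$. Rotate the interval $[-\frac{\alpha'+\beta'}2,\frac{\alpha'+\beta'}2)$ by $\alpha'$. Each step either rises by $\alpha'$ or falls by $\beta'$, and the orbit closes after $m$ rises and $n$ falls. By (8), $W'(\theta)\ge W'(0)\operatorname{sech}^2\theta$, so the gain is at least

$$\tfrac12m\alpha'\,W'(0)\operatorname{sech}^2\tfrac{\alpha+\beta}2\ \ge\ \bar\Gamma\operatorname{sech}^2\tfrac{\alpha+\beta}2.$$

For the first constant, assume by symmetry that $\alpha\le\beta$, and put $\pi=W(\alpha/2)/W(\beta/2)\in(0,1]$. Place $m_j\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$ letters $\mathsf U$ directly before the $j$th $\mathsf L$, with $\sum_jm_j=m$. Let this run rise from $-r_j$ to $r_j$, where $r_j=\frac12\min\{m_j\alpha,\beta\}$. This is a closed walk with gain $\sum_jW(r_j)$.

The function $H(r)=W(\beta/2)-W(\min\{r,\beta/2\})$ is a tail integral of a log-concave function, so it is log-concave. Hence $H(i\alpha/2)\le H(0)(1-\pi)^i$ for integers $i\ge0$. Writing $\{m/n\}$ for the fractional part, the average of $(1-\pi)^{m_j}$ is

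$$(1-\pi)^{\lfloor m/n\rfloor}\big(1-\pi\{m/n\}\big)\le e^{-\pi m/n}.$$

The gain is therefore at least

$$nW(\beta/2)\big(1-e^{-\pi m/n}\big)\ \ge\ (1-1/e)\,nW(\beta/2)\min\{1,\pi m/n\}\ =\ (1-1/e)\,\bar\Gamma.\qquad\square$$
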